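# The order of structural changes in the homotopy method for a double integrator with a second-order state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask in which order touch points and boundary arcs can appear and disappear while a second-order state constraint is being tightened. We answer this for a double integrator with an upper bound on the position, a free final state, and a regular convex cost depending on time, velocity and control. The Euler–Lagrange expression of the cost along the bound is assumed to have finitely many zeros. The horizon then splits into finitely many zones, independent of the initial state and of the homotopy parameter, each containing at most one contact. The contacts of every solution form an orbit of a single piecewise monotone map. Consequently, the set of occupied zones can only move forward in the reflected binary Gray code. For the minimum-energy cost, the map contracts a natural measure by the factor 1/2. For that cost and polynomial bounds of degree $2N\ge4$, the largest possible number of structural changes is exactly $3(2^{N-1}-1)$.

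## 1 Introduction

A shooting method for a state-constrained optimal control problem needs the *structure* of the solution, that is, its sequence of touch points and boundary arcs [2, 4, 9]. Recent spectral methods also take the structure as an input, or estimate it in a preliminary step [14]. Homotopy methods find it by starting from an inactive constraint and tightening it gradually. Algorithms that update the structure automatically were given by Bonnans and Hermant [3] for first-order constraints and by Hermant [7] for second-order constraints.

The structural analysis of [7] is local. It shows that strictly complementary boundary arcs persist, and that the sign of one coefficient decides whether a nonreducible essential touch point can open into an arc or split in two. The convergence proof then assumes, as hypothesis (H5), that the structure changes finitely often. This leaves a global question which, to our knowledge, has not been raised. *Does the succession of structures along the homotopy obey any law?* Inclusion of the contact sets is not such a law, since tightening a second-order constraint can remove contacts.

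We find a law for convex problems governed by $\ddot y=u$, with a constraint $y\le\psi(t)$, a free final state and a cost independent of $y$, under assumptions (C0)–(C2) below. Each contact determines the next one through a map $\Phi$ of the time interval. We prove that $\Phi$ is nonincreasing on each of finitely many zones and sends each zone to its right. Exit points and nonreducible touch points are therefore confined to a fixed finite set of times. The set of zones containing a contact advances in Gray code order, so it never returns to a value it has left. This gives the finiteness required in (H5), with an explicit bound. For the minimum-energy cost we find the exact worst case over polynomial bounds of each even degree at least four, and we show that $\Phi$ halves a natural measure.

For constant or piecewise linear obstacles, the contacts of minimum-energy interpolants were described in [5, 13]. In finite-dimensional optimization, exponentially long paths are known from [8] and, for regularization paths, from [6, 11]. Those works construct examples, whereas our ordering and upper bound hold for every problem of the class. Our comparison lemma is related to sign counting in cyclic feedback systems [10]. The alternating order on itineraries is that of kneading theory [12]. The factor 1/2 has the same origin as the decay of cardinal cubic splines [1].

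Section 2 contains the assumptions and the comparison lemma. The map $\Phi$ is constructed in Section 3 and the ordering is deduced in Section 4. Sections 5 and 6 treat the minimum-energy cost, and Section 7 discusses the scope of the results.

## 2 Preliminaries

For $M>0$ and $\mu\in[0,1]$, consider the natural homotopy of [7, Section 7]:

$$
(\mathcal P^\mu)\qquad
\begin{aligned}
&\min\int_0^T L(t,\dot y(t),u(t))\,dt,\\
&\ddot y=u,\quad y(0)=y_0,\quad \dot y(0)=v_0,\\
&y(t)\le\psi(t)+(1-\mu)M\quad\text{on }[0,T].
\end{aligned}
$$

The following assumptions are in force throughout.

**(C0)** The function $\psi$ is $C^4$ and $L=L(t,v,u)$ is $C^3$. The Hessian of $L$ in $(v,u)$ is bounded, and $L-\frac\alpha2u^2$ is convex in $(v,u)$ for some $\alpha>0$.

**(C1)** $y_0<\psi(0)$.

**(C2)** With
$$
\Gamma(t):=\frac{d}{dt}L_u(t,\dot\psi,\ddot\psi)-L_v(t,\dot\psi,\ddot\psi),\qquad \lambda:=\dot\Gamma,
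$$
the function $\lambda$ has finitely many zeros in $[0,T]$.

We write $\kappa$ for the number of sign changes of $\lambda$. At a nonreducible touch point, $\lambda$ equals the coefficient of [7, Theorem 4.4] up to a positive factor. For the minimum-energy cost $L=u^2/2$, we have $\lambda=\psi^{(4)}$. A running cost that is linear in $y$ can be absorbed into $L$ by integration by parts.

**Structure.** The *slack* of a trajectory is $x:=\psi+(1-\mu)M-y$. A *contact* is a connected component of $\{t\in(0,T):x(t)=0\}$. An isolated zero at the final time is allowed but not counted. A contact is either a touch point, written $\mathsf T$, or a boundary arc, written $\mathsf B$. A touch point $\tau$ is *reducible* if $\ddot x(\tau)>0$.

The *structure* is the word listing the contacts from left to right. The *number of structural changes* is the supremum of the integers $J$ for which there are $\mu_0<\dots<\mu_J$ with different structures at any two consecutive values.

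**Optimality conditions.** Put $\ell(t,v,u):=L(t,\dot\psi(t)-v,\ddot\psi(t)-u)$. Let $\ell_u[x]$ and $\ell_v[x]$ denote its derivatives at $(t,\dot x(t),\ddot x(t))$.

An *extremal on $[\tau,T]$* is a nonnegative function $x\in C^2[\tau,T]$ for which there is a finite nonnegative measure $\eta$ on $(\tau,T]$ such that $p:=\ell_u[x]$ satisfies

$$
p(t)+\int_t^T\ell_v[x]\,ds=\int_{(t,T]}(s-t)\,d\eta(s),\qquad \int x\,d\eta=0. \tag{1}
$$

The first relation is equivalent to $\dot p=\ell_v[x]-\eta((t,T])$ with $p(T)=0$. We write $|\eta|$ for the total mass. The restriction of an extremal to $[\tau',T]$ is an extremal.

By (C0), problem $(\mathcal P^\mu)$ has a unique solution in $H^2$. By (C1), Slater's condition holds, so its slack satisfies (1). Since $\ell_{uu}\ge\alpha$, the acceleration $\ddot x$ is a $C^1$ function of $(t,\dot x,p)$. The slack is therefore an extremal. The parameter $\mu$ enters only through $x(0)$.

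**Differences of extremals.** For two extremals $x_1,x_2$, set

$$
w:=x_1-x_2,\qquad q:=p_1-p_2,\qquad r(t):=\eta_2((t,T])-\eta_1((t,T]).
$$

Let $(h_{ij}(t))$ be the mean of the Hessian of $\ell$ over the segment joining $(\dot x_2,\ddot x_2)$ to $(\dot x_1,\ddot x_1)$. Then $q=h_{12}\dot w+h_{22}\ddot w$ and $\dot q=h_{11}\dot w+h_{12}\ddot w+r$. Hence

$$
\ddot w=\beta_1q-\beta_2\dot w,\qquad \dot q=\beta_3\dot w+\beta_2q+r, \tag{2}
$$

where $\beta_1=1/h_{22}>0$, $\beta_2=h_{12}/h_{22}$ and $\beta_3=h_{11}-h_{12}^2/h_{22}\ge0$ are continuous.

We also compare an extremal $x$ with the zero function, which need not be an extremal. For this *pair $(x,0)$*, system (2) holds with

$$
w=x,\qquad q=p-\ell_u[0],\qquad r(t)=\Gamma(t)-\eta((t,T]). \tag{3}
$$

In particular, $d\eta=-\lambda\,dt$ in the interior of a boundary arc.

**Lemma 2.1.** *Let (2) hold on $[t_0,t_1]$.*

*(i) If $\dot w(t_0)\ge0$, $q(t_0)\ge0$ and $r\ge0$, then $\dot w\ge0$ and $q\ge0$. Both inequalities are strict on $(t_0,t_1]$ if $q(t_0)>0$ or if $r>0$ a.e.*

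*(ii) If $\dot w(t_1)\le0$, $q(t_1)\ge0$ and $r\le0$, then $\dot w\le0$ and $q\ge0$. Both inequalities are strict on $[t_0,t_1)$ if $r<0$ a.e.*

*Proof.* Multiply $\dot w$ by $e^{\int\beta_2}$ and $q$ by $e^{-\int\beta_2}$. The resulting system has nonnegative coefficients, so Picard iteration shows that both unknowns are nonnegative and nondecreasing. This gives (i). For (ii), reverse time. ∎

**Lemma 2.2.** *Let $x_1,x_2$ be extremals on $[t,T]$, where $t<T$, with $w(t)\ge0$ and $\dot w(t)\ge0$.*

*(i) If $w(t)=\dot w(t)=0$, then $w$, $q$ and $r$ vanish on $[t,T]$.*

*(ii) In all cases, $r(t)\ge0$ and $q(t)\le0$.*

*(iii) If $w(t)>0$ and $x_1(\sigma)=0$ for some $\sigma\in(t,T)$, then $x_2$ has a zero in $(t,\sigma)$.*

*Proof.* Complementarity gives $w\,dr=-x_2\,d\eta_1-x_1\,d\eta_2\le0$. By (2),
$$
d(\dot wq-wr)=(\beta_1q^2+\beta_3\dot w^2)\,ds-w\,dr.
$$
Since $q(T)=r(T)=0$, we obtain

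$$
\dot w(s)q(s)-w(s)r(s)\le-\int_s^T\beta_1q^2\qquad(t\le s\le T). \tag{4}
$$

(i) By (4) we have $q\equiv0$. Then (2) and the right-continuity of $r$ give the rest.

(ii) By (i), we may assume that $w>0$ on a maximal interval $(t,b)$ with $t<b\le T$. There $x_1>0$, so $r$ is nonincreasing.

Suppose that $r(t)<0$. Then (4) gives $\dot wq\le w\,r(t)<0$ on $(t,b)$, so $\dot w$ and $q$ have constant and opposite signs there. If $q$ were positive, the first equation of (2) and $\dot w(t)\ge0$ would make $\dot w$ positive too. Hence $q<0<\dot w$, so $w$ increases and $b=T$. At $T$ we get $0=\dot w(T)q(T)\le w(T)r(t)<0$, which is absurd. Thus $r(t)\ge0$.

Suppose that $q(t)>0$, and let $c\le T$ be the first zero of $q$. On $[t,c)$ we have $\dot w\ge0$ by (2), hence $w\ge0$. The previous paragraph, applied at each point of $[t,c)$, gives $r\ge0$ there. Lemma 2.1(i) then yields $q(c)>0$, a contradiction.

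(iii) Suppose that $x_2>0$ on $(t,\sigma)$. As $w(\sigma)\le0$, the function $w$ has a first zero $c\in(t,\sigma]$, and $\dot w(c)\le0$. Both extremals are positive on $(t,c)$. Hence $r$ is constant on $[t,c)$, and this constant is nonnegative by (ii).

If $x_2(c)>0$, neither multiplier has an atom at $c$, so $r(c)=r(t)$. Applying (ii) to $-w$ at $c$ gives $r(c)\le0$ and $q(c)\ge0$. Thus $r=0$ on $[t,c]$, and Lemma 2.1(ii) gives $\dot w(t)\le0\le q(t)$. By the hypothesis and (ii), both numbers vanish. So $\dot w\equiv0$ on $[t,c]$, by (2).

If $x_2(c)=0$, both extremals have a double zero at $c$, and $\dot w(c)=q(c)=0$ by (i). Lemma 2.1(ii), applied to $-w$, gives $\dot w\ge0$ on $[t,c]$.

Both cases contradict $w(t)>0=w(c)$. ∎

**Lemma 2.3.** *For each $\tau\in(0,T)$ there is a unique extremal $x^\tau$ on $[\tau,T]$ with $x^\tau(\tau)=\dot x^\tau(\tau)=0$. For a constant $K$ independent of $\tau$,*

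$$
\|\ddot x^\tau\|_\infty\le K,\qquad |\eta^\tau|+\operatorname{Lip}(\ddot x^\tau)\le \frac K{T-\tau}. \tag{5}
$$

*If $\tau_j\to\tau$, then $x^{\tau_j}-x^\tau$ tends to zero in the $C^2$ norm of their common domain. The function*
$$
m(\tau):=\ddot x^\tau(\tau)
$$
*is nonnegative, bounded and continuous on $(0,T)$.*

*Proof.* Uniqueness is Lemma 2.2(i). Put $\Delta=T-\tau$. For $\varepsilon>0$, let $x$ be the optimal slack on $[\tau,T]$ with $x(\tau)=\varepsilon$ and $\dot x(\tau)=0$. Its cost is at most that of the constant $\varepsilon$, so (C0) gives $\|\ddot x\|_2^2\le K\|\ddot x\|_1$. Therefore $\ddot x$, $\ell_u[x]$ and $\ell_v[x]$ are $O(\Delta^{1/2})$ in $L^2(\tau,T)$.

If $x>0$ on $[\tau,T)$, then $\eta=|\eta|\delta_T$, and taking $L^2$ norms in (1) gives $|\eta|\le K/\Delta$. Otherwise, let $c<T$ be the first zero of $x$. For the pair $(x,0)$ we have $\dot w(c)=0$, $q(c)\ge0$, and $r=\Gamma-|\eta|$ on $[\tau,c)$. Since $\dot x(\tau)=0$, Lemma 2.1(ii) forces $|\eta|\le\max\Gamma$.

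In both cases (1) bounds $p$ uniformly, and hence also $\ddot x$. It follows that $|\dot p|\le K/\Delta$, so $x$ satisfies (5).

As $\varepsilon\to0$, a subsequence converges in $C^2$ and its multipliers converge weakly-\*. Relations (1) pass to the limit. A possible atom at $\tau$ plays no role in them and is discarded. This constructs $x^\tau$.

For continuity, extend each $x^{\tau_j}$ to the left by its quadratic Taylor polynomial at $\tau_j$. The same compactness argument applies, and uniqueness identifies every limit with $x^\tau$ on $[\tau,T]$. ∎

We call $x^\tau$ the *tail* at $\tau$. An extremal that vanishes at an interior time $\tau$ coincides with $x^\tau$ from then on. When $L=u^2/2$, the proof shows that $K$ depends only on upper bounds for $T-\tau$ and $\|\psi\|_{C^3[\tau,T]}$.

## 3 The next-contact map

This section describes the contacts of all solutions at once.

**Theorem 3.1.** *There are an integer $n\le2+\kappa/2$, times $0=b_0<\dots<b_n=T$ and times $a_k\in[b_{k-1},b_k]$, all depending only on $L$, $\psi$ and $T$, with the following properties. Define the zones $D_k:=[b_{k-1},b_k)\cap(0,T)$, and let $\tau\in D_k$.*

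*(i) We have $m(\tau)>0$ if and only if $\tau>a_k$. The first component of the zero set of $x^\tau$ is $[\tau,\max(\tau,a_k)]$.*

*(ii) If $x^\tau$ has further zeros before $T$, there is a first one, denoted by $\Phi(\tau)$. Otherwise put $\Phi(\tau)=T$. In both cases $\Phi(\tau)\ge b_k$.*

*(iii) The restriction of $\Phi$ to $D_k$ is nonincreasing, is constant on $D_k\cap(0,a_k]$, and has at most $n-k$ discontinuities. If $a_k\le\tau<\tau'<b_k$ and $\Phi(\tau)<T$, then $\Phi(\tau')<\Phi(\tau)$.*

*Consequently, for every $\mu$ and every initial state satisfying (C1), the contacts of the solution begin at the times $\tau_1,\Phi(\tau_1),\Phi^2(\tau_1),\dots$ that are smaller than $T$, where $\tau_1$ is the first contact time. Each zone contains at most one contact. Every exit point and every nonreducible touch point belongs to $\{a_1,\dots,a_n\}$.*

We first study the zeros of $m$, and then the intervals on which $m$ is positive.

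**Lemma 3.2.** *(i) If $m(t)=0$, then $\Gamma(t)\ge|\eta^t|$. Moreover, if an extremal $x$ satisfies $\dot x(t)\ge0$, then $q(t)\le0$ for the pair $(x,0)$.*

*(ii) If $m=0$ on $[c,d]\subset(0,T)$ with $c<d$, then $x^c=0$ and $\lambda\le0$ on $[c,d]$.*

*Proof.* (i) For the pair $(x^t,0)$ we have $\dot w(t)=q(t)=0$. If $r(t)=\Gamma(t)-|\eta^t|$ were negative, Lemma 2.1(i) applied to $-w$ would make $x^t$ negative just after $t$.

The functions $x^t$ and $0$ have the same 2-jet at $t$. So $q(t)$ is the same for the pairs $(x,0)$ and $(x,x^t)$, and Lemma 2.2(ii) applies.

(ii) Let $x=x^c$. By (i) and (2), we have $\ddot x\le-\beta_2\dot x$ at every point of $[c,d]$ where $\dot x\ge0$. Gronwall's lemma gives $\dot x\le0$, so $x=0$ on $[c,d]$. Then $-\lambda\,dt=d\eta^c\ge0$ on $(c,d)$. ∎

**Lemma 3.3.** *Let $(a,b)$ be a connected component of $\{m>0\}$, and let $I=[a,b)\cap(0,T)$.*

*(i) Each $\tau\in I$ is an isolated zero of $x^\tau$. Let $\Phi(\tau)$ be its next zero in $(\tau,T)$, or $T$ if there is none. Then $\Phi\ge b$ on $I$. For $\tau<\tau'$ in $I$ we have $\Phi(\tau')\le\Phi(\tau)$, strictly if $\Phi(\tau)<T$.*

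*(ii) If $b<T$, then $\lambda>0$ immediately to the left of $b$. If in addition $a>0$, then $\lambda$ takes a negative value in $(a,b)$.*

*Proof.* (i) Fix a compact interval $I'\subset(a,b)$. By (5), there is $h>0$ such that $\ddot x^\tau>0$ on $[\tau,\tau+h]$ for all $\tau\in I'$. Let $\tau<\tau'\le\tau+h$ belong to $I'$. Then $x^\tau$ and $\dot x^\tau$ are positive on $(\tau,\tau']$. Lemma 2.2(iii), applied to $x^\tau$ and $x^{\tau'}$ at time $\tau'$, gives the stated monotonicity for this pair.

Subdivision extends the monotonicity to all pairs in $(a,b)$. Since $\Phi(\tau)\ge\Phi(\tau')>\tau'$ for every $\tau'\in(\tau,b)$, we get $\Phi(\tau)\ge b$.

Now let $a>0$. The tail $x^a$ cannot vanish on a right neighborhood of $a$, because $m$ would vanish there. By the mean value theorem for $(x^a)^2$, there are times $\tau'\downarrow a$ at which $x^a>0$ and $\dot x^a>0$. If $x^a(\sigma)=0$ with $a<\sigma<T$, Lemma 2.2(iii) gives $\sigma>\Phi(\tau')$ for all such $\tau'<\sigma$. Thus $\sigma$ exceeds every value of $\Phi$ on $(a,b)$. This proves (i) at $\tau=a$.

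(ii) We have $m(b)=0$. By (C2), $\lambda$ has a constant strict sign on some interval $(b-h,b)\subset(a,b)$. Suppose that it is negative. Extend $x^b$ by zero to $[b-h,b]$. Add to $\eta^b$ the density $-\lambda$ on that interval and an atom at $b$ of mass $\Gamma(b)-|\eta^b|$, which is nonnegative by Lemma 3.2(i). Then $\eta((t,T])=\Gamma(t)$ on $[b-h,b)$, so the extension is an extremal. Hence $m=0$ on $(b-h,b)$, a contradiction.

Finally, suppose that $a>0$ and $\lambda\ge0$ on $(a,b)$. For the pair $(x^a,0)$ we have $\dot w(a)=q(a)=0$ and $r(a)\ge0$. By (3) and (C2), $r$ is strictly increasing on $[a,b]$. Lemma 2.1(i) gives $\dot x^a(b)>0$ and $q(b)>0$, contrary to Lemma 3.2(i). ∎

*Proof of Theorem 3.1.* Take $j\ge1$ components of $\{m>0\}$ whose right endpoints are smaller than $T$. By Lemma 3.3(ii), $\lambda$ takes in them the successive signs

$$
+,\ -,\ +,\ \dots,\ -,\ +\qquad\text{with }2j-2\text{ changes}. \tag{6}
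$$

Thus $j\le1+\kappa/2$. Let $b_1<\dots<b_{n-1}$ be all such right endpoints. Then $\{m>0\}\cap D_k$ has the form $(a_k,b_k)$, and it can be empty only for $k=n$.

Lemmas 3.2(ii) and 3.3(i) now give (i)–(iii), apart from the number of discontinuities. The final assertions follow, because a solution coincides with $x^\tau$ after each of its contact times $\tau$.

To count the discontinuities, put $D_{n+1}=\{T\}$. Let $\tau_j\to\tau$ in $D_k$, with $\Phi(\tau_j)\to\sigma\ne\Phi(\tau)$. We have $\sigma\ge b_k$, and either $\sigma=T$ or $x^\tau(\sigma)=0$. Hence $\sigma>\Phi(\tau)$.

Passing to the limit in (1) shows that $\eta^\tau$ vanishes on $(b_k,\sigma)$. By (C2), this interval contains no part of a boundary arc. So $\Phi(\tau)$ and $\sigma$ lie in different sets $D_l$. The index $l$ with $\Phi(\cdot)\in D_l$ is nonincreasing on $D_k$ and takes values in $\{k+1,\dots,n+1\}$. It drops at each discontinuity of $\Phi$, so there are at most $n-k$ of them. ∎

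**Example 3.4.** Take $L=u^2/2$ and $\psi(t)=(t^2-1)^2$ on the translated horizon $[-3,3]$. For $\tau<-1$ and for $\tau\ge1/\sqrt3$, the tail is $\psi$ minus its tangent at $\tau$, and $\Phi(\tau)=3$. For $-1\le\tau<1/\sqrt3$, the tail equals $(t-\tau)^2(t-\sigma)^2$ up to $\sigma=\Phi(\tau)$. Matching second derivatives at $\sigma$ gives

$$
\tau=\sigma-\sqrt{6\sigma^2-2},\qquad 1/\sqrt3<\sigma\le1. \tag{7}
$$

The atom at $\sigma$ is $24\sigma-12(\sigma-\tau)\ge0$. There are two zones, separated by $b_1=a_2=1/\sqrt3$. A first contact moving to the left splits in two at $1/\sqrt3$. The second touch point then moves to the right and disappears at $t=1$.

## 4 Ordering of the structural changes

Let $\tau_i(\mu)$ be the time at which the $i$-th contact of the solution of $(\mathcal P^\mu)$ begins, or $T$ if there is no such contact. The *code* $S(\mu)\subset\{1,\dots,n\}$ is the set of indices of the zones containing a contact. Define its *rank* by

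$$
\rho(\emptyset)=0,\qquad \rho(S)=2^{n+1-k}-1-\rho(S\setminus\{k\}),\quad k=\min S. \tag{8}
$$

By induction, $\rho$ maps the subsets of $\{k,\dots,n\}$ bijectively onto $\{0,\dots,2^{n+1-k}-1\}$, and those containing $k$ onto the upper half. It is the position in the reflected binary Gray code. For $n=3$, the order is
$$
\emptyset,\ \{3\},\ \{2,3\},\ \{2\},\ \{1,2\},\ \{1,2,3\},\ \{1,3\},\ \{1\}.
$$
Put $e_k=1$ if $a_k>b_{k-1}$, and $e_k=0$ otherwise.

**Theorem 4.1.** *(i) The rank $\rho(S(\mu))$ is nondecreasing in $\mu$. In particular, a code that has been left never occurs again.*

*(ii) On any interval of $\mu$ where the first $i-1$ contacts stay in fixed zones, $\tau_i$ is nonincreasing for odd $i$ and nondecreasing for even $i$.*

*(iii) The number of structural changes is at most*

$$
2^n-1+\sum_{k=1}^n e_k2^{k-1}\ \le\ 2^{n+1}-2\ \le\ 2^{3+\kappa/2}-2. \tag{9}
$$

*Proof.* For $\mu<\mu'$, the difference of the slacks satisfies $w(0)=(\mu'-\mu)M>0$ and $\dot w(0)=0$. By Lemma 2.2(iii),

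$$
\tau_1(\mu')\le\tau_1(\mu),\quad\text{strictly if }\tau_1(\mu)<T. \tag{10}
$$

Together with Theorem 3.1(iii), this proves (ii).

Let $R(\tau)$ and $W(\tau)$ be the rank and the word associated with the zero set of $x^\tau$ in $[\tau,T)$. Let $R(T)=0$, and let $W(T)$ be the empty word. Put $E_k=D_k\cup\dots\cup D_n\cup\{T\}$ and $E_{n+1}=\{T\}$.

We show by descending induction that $R$ is nonincreasing on $E_k$. On $D_k$ we have $R=2^{n+1-k}-1-R\circ\Phi$, where $\Phi:D_k\to E_{k+1}$ is nonincreasing. So $R$ is nonincreasing on $D_k$. Its values there are at least $2^{n-k}$, while its values on $E_{k+1}$ are smaller. This completes the induction, and (10) gives (i).

Let $c_k$ be the least number of intervals, possibly single points, in a partition of $E_k$ such that $W$ is constant on each of them. Then $c_{n+1}=1$. On $D_k\cap(0,a_k)$, which is nonempty only if $e_k=1$, the word is constant. On the rest of $D_k$ we have $W(\tau)=\mathsf T\,W(\Phi(\tau))$. As $\Phi$ is monotone, this part needs at most $c_{k+1}$ intervals. Therefore
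$$
c_k\le2c_{k+1}+e_k,\qquad\text{so}\qquad c_1\le2^n+\sum_ke_k2^{k-1}.
$$
By (10), there are at most $c_1-1$ changes. ∎

The theorem restricts each of the four updates made in [7, Algorithm 7.1].

**Corollary 4.2.** *Let $\mu<\mu'$, and number the contacts from the left.*

*(i) If $S(\mu')$ is $S(\mu)$ with one element added, the new contact has an odd number. If it is $S(\mu)$ with one element removed, the lost contact had an even number.*

*(ii) If $S(\mu')=S(\mu)$, a touch point can become a boundary arc only if its number is odd. A boundary arc can become a touch point only if its number is even.*

*Proof.* By (8), inserting $k$ into $S$ in position $i$ changes the rank by
$$
(-1)^{i-1}\bigl(2^{n+1-k}-1-2\rho(S\cap\{k+1,\dots,n\})\bigr).
$$
The bracket is positive, so (i) follows from Theorem 4.1(i). In case (ii), the code is constant on $[\mu,\mu']$. A contact in $D_k$ is an arc exactly when it begins before $a_k$, and Theorem 4.1(ii) concludes. ∎

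## 5 The exact bound for polynomial constraints

In this section and the next, $L=u^2/2$. The first relation in (1) becomes

$$
\ddot x(t)=\ddot\psi(t)+\int_{(t,T]}(s-t)\,d\eta(s). \tag{11}
$$

**Theorem 5.1.** *Let $L=u^2/2$ and $N\ge2$. If $\psi$ is a polynomial with $4\le\deg\psi\le2N$, there are at most $3(2^{N-1}-1)$ structural changes.*

*Equality holds for some polynomial of degree $2N$ and some $T,y_0,v_0,M$. These can be chosen so that the constraint is inactive for $\mu=0$, is never active at the final time, and all $2^N$ codes occur.*

*Proof of the upper bound.* We have $\kappa\le2N-4$, so $n\le N$. If $n<N$, then (9) gives at most $2^N-2\le3(2^{N-1}-1)$ changes.

If $n=N$, the pattern (6) uses all the sign changes of $\lambda$. By Lemma 3.2(ii), $e_1=1$ would add a negative sign before this pattern, and $e_N=1$ would add one after it. Hence $e_1=e_N=0$, and (9) gives at most $(2^N-1)+(2^{N-1}-2)$ changes. ∎

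For the construction we extend tails backwards. A tail $x^\sigma$ and its word $W(\sigma)$ depend only on $\psi|_{[\sigma,T]}$. We may therefore fix $T=3$, allow negative times, and choose the initial time afterwards.

For $t<\sigma<T$ and $F\in\mathbb R$, define, with square brackets denoting divided differences,

$$
h_\sigma(t):=\frac{m(\sigma)}{2(\sigma-t)}-\psi[\sigma,\sigma,\sigma,t],\qquad
z_{\sigma,F}(t):=(\sigma-t)^3\bigl(h_\sigma(t)+F\bigr). \tag{12}
$$

Put $z_{\sigma,F}=x^\sigma$ on $[\sigma,T]$. This function is $C^2$, and for $t<\sigma$,
$$
\ddot z_{\sigma,F}(t)=\ddot\psi(t)+m(\sigma)-\ddot\psi(\sigma)+6F(\sigma-t).
$$
Thus it satisfies (11) with the measure $\eta^\sigma+(6F-|\eta^\sigma|)\delta_\sigma$. If $6F\ge|\eta^\sigma|$, it is an extremal on every interval $[\tau,T]$ on which it is nonnegative.

Say that a polynomial $P$ *carries* a list of words $(W_1,\dots,W_c)$ if there are $A>0$ and $\delta\in(0,1)$ with the following property. For every polynomial $\psi$ of degree at least four with $\|\psi-P\|_{C^4[-A,3]}<\delta$, there are times $-A<\sigma_1<\dots<\sigma_c\le2$ such that
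$$
W(\sigma_i)=W_i,\qquad x^{\sigma_i}(3)>0,\qquad \dot x^{\sigma_i}(3)>0.
$$

Define $\mathcal W_2=(\mathsf T,\mathsf{TT},\mathsf T)$. If $\mathcal W_N=(W_1,\dots,W_c)$, put $W_0=\mathsf B$ and
$$
\mathcal W_{N+1}=(\mathsf T,\ \mathsf TW_c,\dots,\mathsf TW_0,\ W_0,\dots,W_c).
$$
By induction, $\mathcal W_N$ begins with $\mathsf T$ and has $3(2^{N-1}-1)$ entries. Consecutive entries differ, and their length changes $2^N-2$ times.

**Lemma 5.2.** *For every $N\ge2$, the list $\mathcal W_N$ is carried by a polynomial*
$$
P_N(t)=(t^2-1)^2+\sum_{j=5}^{2N}\gamma_jt^j,\qquad\gamma_j>0.
$$

*Proof.* For $N=2$, subtract from $P_2$ its tangent at $-2$, its double tangent at $\pm1$, or its tangent at $2$. These differences give tails with zero multiplier and words $\mathsf T$, $\mathsf{TT}$, $\mathsf T$. Their value and slope at $3$ are positive. All tangencies are nondegenerate, so the three lines persist under small $C^4$ perturbations; for the double tangent, use the implicit function theorem.

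Suppose that $P_N$ has been constructed. Put $d=2N$, and let $\gamma$ be its leading coefficient.

*Step 1: adding a boundary arc.* Let $Q=P_N+\varepsilon\gamma t^{d+1}$. As $\varepsilon\downarrow0$, the polynomial $\gamma^{-1}\varepsilon^dQ(s/\varepsilon)$ tends to $f(s)=s^d+s^{d+1}$. At $s_0=-(d-1)/(d+1)$ we have
$$
f'(s_0)<0,\qquad f''(s_0)=0,\qquad f'''(s_0)>0,\qquad f^{(4)}(s_0)<0.
$$
Moreover, $f$ is strictly convex on $[s_0,1]$, so $f[s_0,s_0,s_0,s]>0$ there.

Fix $\varepsilon$ small. Then $Q$ still carries $\mathcal W_N$. Every $\psi$ close enough to $Q$ in $C^4[-1/\varepsilon,3]$ has an inflection point $a<-A$, near $s_0/\varepsilon$, with
$$
\dot\psi(a)<0,\qquad\psi^{(3)}(a)>0,\qquad\psi^{(4)}(a)<0,\qquad\psi[a,a,a,t]>0\ \text{ on }[a,3].
$$

Choose $\sigma_0$ slightly smaller than $a$. Consider the function equal to zero on $[\sigma_0,a]$, and to $\psi$ minus its tangent at $a$ on $[a,3]$. It is an extremal, whose multiplier has density $-\psi^{(4)}$ on $(\sigma_0,a)$ and an atom $\psi^{(3)}(a)$ at $a$. Its word is $\mathsf B$, and its value and slope at $3$ are positive. Thus $Q$ carries $(W_0,\dots,W_c)$, with some constants $A'$ and $\delta'$.

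*Step 2: reflecting the list.* Let $\gamma'$ be the leading coefficient of $Q$. With a new parameter $\varepsilon$, put $P_{N+1}=Q+\varepsilon\gamma't^{d+2}$. Let $\psi$ be within $\delta'/2$ of $P_{N+1}$ in $C^4[-2/\varepsilon,3]$. For small $\varepsilon$, Step 1 provides times $\sigma_0<\dots<\sigma_c$ in $(-A',2]$. By (5), the numbers $m(\sigma_i)$ and $|\eta^{\sigma_i}|$ are bounded independently of $\varepsilon$ and $\psi$. All limits below are uniform in $\psi$.

The difference between $\varepsilon^{d+1}\psi(s/\varepsilon)/\gamma'$ and $s^{d+1}+s^{d+2}$ tends to zero in $C^4[-2,3\varepsilon]$. Hence, uniformly on that interval,
$$
-\frac{\varepsilon^{d-2}}{\gamma'}\,\psi[\sigma_i,\sigma_i,\sigma_i,s/\varepsilon]=g(s)+o(1),\qquad g(s):=-s^{d-2}-s^{d-1}.
$$
On $[-2,0]$, the function $g$ has the unique minimizer $s_*=-(d-2)/(d-1)$, with $g(s_*)<0$ and $g''(s_*)>0$. The first term of $h_{\sigma_i}$ is nonnegative, and it is $O(\varepsilon)$ for $s$ bounded away from zero.

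Therefore $h_{\sigma_i}$ attains its minimum $-F_i$ on $[-2/\varepsilon,\sigma_i)$, and its largest minimizer $\theta_i$ satisfies
$$
\varepsilon\theta_i\to s_*,\qquad \varepsilon^{d-2}F_i\to\gamma'|g(s_*)|.
$$
In particular, $6F_i\ge|\eta^{\sigma_i}|$ for small $\varepsilon$. The function $z_i=z_{\sigma_i,F_i}$ has a double zero at $\theta_i$ and is positive on $(\theta_i,\sigma_i)$. So it is the tail at $\theta_i$, and
$$
\Phi(\theta_i)=\sigma_i,\qquad W(\theta_i)=\mathsf TW_i.
$$

It follows that the $\theta_i$ are distinct. To find their order, note that $\varepsilon^{d+1}z_i(s/\varepsilon)/\gamma'$ tends to $(-s)^3(g(s)-g(s_*))$ in $C^2$ near $s_*$. All the $z_i$ are therefore strictly convex on a common interval containing all the $\theta_j$. If $\theta_i<\theta_j$, then $z_i$ and $\dot z_i$ are positive at $\theta_j$, and Lemma 2.2(iii) gives $\sigma_j<\sigma_i$. Thus $\theta_c<\dots<\theta_0<-A'$.

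Finally, let $\theta$ be the largest minimizer of $\psi$ on $[-2/\varepsilon,3]$. Then $\varepsilon\theta\to-(d+1)/(d+2)<s_*$, so $\theta<\theta_c$. The tail at $\theta$ is $\psi-\psi(\theta)$. Its word is $\mathsf T$, and its value and slope at $3$ are positive. Hence $P_{N+1}$ carries $\mathcal W_{N+1}$. ∎

*End of the proof of Theorem 5.1.* Take $\psi=P_N$, the associated times $\sigma_1<\dots<\sigma_c$, and the initial time $t_0=-A$. Given $v_0$, choose $F_i$ so that $z_i=z_{\sigma_i,F_i}$ satisfies $\dot z_i(t_0)=\dot\psi(t_0)-v_0$. By (12), $F_i\to+\infty$ as $v_0\to+\infty$, while $h_{\sigma_i}$ is bounded below on $[t_0,\sigma_i)$. Fix $v_0$ so large that each $z_i$ is an extremal with first zero $\sigma_i$. Then fix $y_0$ with $0<\psi(t_0)-y_0<\min_iz_i(t_0)$.

Continue each $z_i$ beyond $t=3$ by $\ddot z_i=\ddot\psi>0$. It stays positive there, so it is an extremal with the same contacts on every longer horizon. Choose $T\ge3$ with $\psi(T)>y_0+v_0(T-t_0)$. By (11), all optimal trajectories $y$ are concave, so none touches the constraint at $T$.

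Now take $M>\max_iz_i(t_0)$ so large that the constraint is inactive for $\mu=0$. Each $z_i$ is the optimal slack for some $\mu\in(0,1)$. By (10), the homotopy passes through the empty word and then through $W_c,\dots,W_1$. This gives $c=3(2^{N-1}-1)$ changes.

The number of contacts changes at least $2^N-1$ times. Since $n\le N$, Theorem 4.1(i) shows that $n=N$ and that every code occurs. A translation of time brings $t_0$ to $0$. ∎

## 6 Contraction of the next-contact map

Although the changes can be numerous, the total motion of the touch points obeys a bound that does not involve $n$. Let $\omega$ be the finite measure $m(t)\,dt$ on $[0,T]$. For $t\in(0,T)$, let $\nu_i(t)$ be the number of values of $\mu$ with $\tau_i(\mu)=t$.

**Theorem 6.1.** *Let $L=u^2/2$. Then $\omega(\Phi(J))\le\frac12\omega(J)$ for every Borel set $J\subset(0,T)$, and the constant $\frac12$ cannot be improved. Moreover,*
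$$
\int\nu_i\,d\omega\le2^{1-i}\,\omega([0,T]),\qquad\int\sum_{i\ge1}\nu_i\,d\omega\le2\,\omega([0,T]).
$$

Thus, if $m\not\equiv0$, a time drawn with density proportional to $m$ is a touch point for at most two values of $\mu$ on average.

*Proof.* Let $U_k$ be the set of $\tau\in(a_k,b_k)$ at which $\Phi$ is continuous, $\Phi(\tau)<T$ and $m(\Phi(\tau))>0$. By Theorem 3.1, $U_k$ is open, $\Phi$ is injective on it, and $\Phi(D_k\setminus U_k)$ is $\omega$-null.

Fix $\bar\tau\in U_k$, and let $\tau<\tau'$ tend to $\bar\tau$. Put $\sigma=\Phi(\tau)$, $\sigma'=\Phi(\tau')<\sigma$ and $w=x^\tau-x^{\tau'}$. Here $q=\ddot w$ and $r=w^{(3)}$. By (5), both tails have second derivative $m(\Phi(\bar\tau))+o(1)>0$ on $[\sigma',\sigma]$. In particular, $w(\sigma)<0$ and $\dot w(\sigma)<0$.

Lemma 2.2(ii), applied to $-w$, gives $\ddot w(\sigma)\ge0$ and $r(\sigma)\le0$. Since $x^{\tau'}>0$ on $(\sigma',\sigma]$, the function $r$ is nondecreasing there, and so it is nonpositive. It follows that $\ddot w(\sigma')\ge0$.

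On $[\tau',\sigma']$, the function $w$ is a cubic. With $\Delta=\sigma'-\tau'$, it satisfies the Hermite identity
$$
\Delta\,\ddot w(\sigma')=2\dot w(\tau')+4\dot w(\sigma')+\frac6\Delta\bigl(w(\tau')-w(\sigma')\bigr).
$$
As $w(\sigma')\ge0$, we deduce that
$$
-\dot w(\sigma')\le\frac12\dot w(\tau')+\frac{3}{2\Delta}w(\tau').
$$
Here $\Delta$ stays away from zero and $w(\tau')=O((\tau'-\tau)^2)$. Also,
$$
\dot w(\tau')=(1+o(1))\,\omega([\tau,\tau']),\qquad-\dot w(\sigma')=(1+o(1))\,\omega([\sigma',\sigma]).
$$

In the coordinate $\int_0^tm$, the map $\Phi$ therefore has pointwise Lipschitz constant at most $\frac12$ on $U_k$. It is thus $\frac12$-Lipschitz on each component of $U_k$, which proves the first inequality.

In Example 3.4 we have $m(\tau)=m(\Phi(\tau))$ on $[-1,1/\sqrt3)$, and (7) gives $\Phi'(\tau)\to-\frac12$ as $\tau\downarrow-1$. So the constant is optimal.

By (10), $\nu_1\le1$. Moreover, $\nu_{i+1}(t)=\sum_{\Phi(\tau)=t}\nu_i(\tau)$, and for $\omega$-almost every $t$ all these preimages lie in $\bigcup_kU_k$. Hence
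$$
\int\nu_{i+1}\,d\omega=\sum_k\sum_{j\ge1}\omega\bigl(\Phi(U_k\cap\{\nu_i\ge j\})\bigr)\le\frac12\int\nu_i\,d\omega .
$$
The remaining estimates follow. ∎

## 7 Remarks

**Remark 7.1.** The alternative of [7, Theorem 4.4] can be read from the zones. Let $0<a_k<T$. If $\lambda(a_k)<0$, Lemma 3.3(ii) gives $b_{k-1}<a_k$, and a touch point crossing $a_k$ to the left opens into an arc. If $\lambda(a_k)>0$, Lemma 3.2(ii) gives $a_k=b_{k-1}$, as at the splitting point of Example 3.4. Hypothesis (A6)(ii) of [7] holds for all $\mu$ and all initial states as soon as $\lambda(a_k)<0$ at these finitely many times.

**Remark 7.2.** The free final state matters. In the classical problem of [4], both endpoints are fixed. For a level $l<1/6$, its boundary arc is $[3l,1-3l]$, so the exit point moves with the level.

Two other restrictions are used in the proofs. The state is two-dimensional, so a contact time determines it. The cost does not depend on $y$, so $r$ is constant between contacts. We make no claim for problems without these properties.

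**Remark 7.3.** Theorems 4.1 and 5.1 count changes along the exact path, not Newton iterations. They require neither strict complementarity nor reducibility. The example in Theorem 5.1 is not claimed to satisfy the nondegeneracy hypotheses under which [7, Algorithm 7.1] is proved to converge.

## References

[1] G. Birkhoff and C. de Boor, Error bounds for spline interpolation, *J. Math. Mech.* 13 (1964), 827–835.

[2] J. F. Bonnans and A. Hermant, Well-posedness of the shooting algorithm for state constrained optimal control problems with a single constraint and control, *SIAM J. Control Optim.* 46 (2007), 1398–1430.

[3] J. F. Bonnans and A. Hermant, Stability and sensitivity analysis for optimal control problems with a first-order state constraint and application to continuation methods, *ESAIM Control Optim. Calc. Var.* 14 (2008), 825–863.

[4] A. E. Bryson, W. F. Denham and S. E. Dreyfus, Optimal programming problems with inequality constraints I: necessary conditions for extremal solutions, *AIAA J.* 1 (1963), 2544–2550.

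[5] A. L. Dontchev, Best interpolation in a strip, *J. Approx. Theory* 73 (1993), 334–342.

[6] B. Gärtner, M. Jaggi and C. Maria, An exponential lower bound on the complexity of regularization paths, *J. Comput. Geom.* 3 (2012), 168–195.

[7] A. Hermant, Homotopy algorithm for optimal control problems with a second-order state constraint, *Appl. Math. Optim.* 61 (2010), 85–127. Statement numbers refer to INRIA Research Report 6626.

[8] V. Klee and G. J. Minty, How good is the simplex algorithm?, in *Inequalities III*, Academic Press, 1972, 159–175.

[9] K. Malanowski and H. Maurer, Sensitivity analysis for optimal control problems subject to higher order state constraints, *Ann. Oper. Res.* 101 (2001), 43–73.

[10] J. Mallet-Paret and H. L. Smith, The Poincaré–Bendixson theorem for monotone cyclic feedback systems, *J. Dynam. Differential Equations* 2 (1990), 367–421.

[11] J. Mairal and B. Yu, Complexity analysis of the Lasso regularization path, in *Proceedings of the 29th International Conference on Machine Learning*, 2012.

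[12] J. Milnor and W. Thurston, On iterated maps of the interval, in *Dynamical Systems*, Lecture Notes in Math. 1342, Springer, 1988, 465–563.

[13] G. Opfer and H. J. Oberle, The derivation of cubic splines with obstacles by methods of optimization and optimal control, *Numer. Math.* 52 (1988), 17–31.

[14] E. Trélat and D. Mortari, State-constrained optimal control with the theory of functional connections: squared slacks and junction exponents, arXiv:2611.13047, 2026.
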